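\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dt}{\Delta}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Gram}{\mathcal{G}}
\newcommand{\lmax}{\bar\lambda}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The number of steps of control templates\\ for polynomial state-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

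\begin{document}

\maketitle

\begin{abstract}
We ask how many steps a piecewise constant control template needs, for state-affine systems that are polynomial in the control and observable at the target. With $p$ inputs, one explicit staircase with $p+1$ steps is a template for every such system, whatever its dimension and degree, for all but finitely many sampling periods. For bounded gains and small periods, which is the setting of semi-global stabilization, the worst-case number of steps is exactly $1+\min\{p,\,c+(\nu-1)a\}$. Here $a$ and $c$ are the degrees of the state and output matrices, and $\nu$ is the observability index at the target. In the same setting, we find the number of steps of a generic bilinear system to within one, and show that the larger value is attained on an open set. The generic upper bound relies on the flatness of the Mishchenko--Fomenko argument shift map.
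\end{abstract}

\section{Introduction}

The classical nonlinear separation principles \cite{TP,JG} require the system to be observable for all inputs. This property is generic when there are more outputs than inputs, and is not generic otherwise \cite{GK}. Control templates were introduced by Andrieu, Brivadis, Gauthier, Sacchelli and Serres \cite{ABGSS} in order to do without it. A template is an input that makes the system observable, and still does after any scaling and rotation. It replaces the constant signal of sample-and-hold control, and observability then has to be assumed at the target only. The existence proof of \cite{ABGSS} extends Sussmann's theorem on universal inputs \cite{Sus} and is not constructive. For state-affine systems that are polynomial in the control, Sacchelli, Brivadis, Serres and Ben Yaacov \cite{SBSB} constructed piecewise constant templates. These visit $\binom{p+d}{p}$ points in general position, where $p$ is the number of inputs and $d$ bounds the degree of a minor of the Kalman matrix.

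All these steps have to be applied within each sampling period, so their number matters. For a single-output bilinear system with ten states and three inputs, it is $17296$. The point sets of \cite{SBSB} are minimal for the general position property, but in their own example the authors replace ten points by four, chosen by hand. This raises the question of how many steps a template really needs. To our knowledge, the only bound available is that of \cite{SBSB}. Optimal numbers of switches are known for switched linear systems (see \cite{MG} and the references therein), but there the switching sequence does not have to withstand scalings and rotations.

We give three answers, all for systems that are polynomial in the control and observable at the target. Firstly, a fixed staircase with $p+1$ steps is a template for each of these systems, except for finitely many periods (Theorem~\ref{th:p+1}). Secondly, for bounded gains and small periods, we find the exact worst case over all systems with given degrees and a given linear pair at the target (Theorem~\ref{th:worst}). For bilinear systems, it is the minimum of $p+1$ and the observability index. Thirdly, in the same setting, we find the sharp number of inputs below which $N$ steps suffice for a generic bilinear system (Theorem~\ref{th:generic}). For $N=1$, this is the familiar condition of having more outputs than inputs. For $N=2$, one output and at least three states, it is the condition of having more states than inputs. In the case above, the $17296$ steps can be replaced by four for every system and by two for a generic one.

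The first result comes from a dimension count of the kind used by Sontag \cite{Son} to bound numbers of experiments. It is made explicit by evaluating polynomials at powers of primes, an idea from sparse interpolation \cite{BT}. The third one relies on a theorem of Moreau \cite{Mor} on Mishchenko--Fomenko algebras. The lower bounds apply to all piecewise constant sampling families, whatever the directions and durations of their steps.

\smallskip
{\it Notation}.
The Euclidean norm is $|\cdot|$, transposition is written $'$, and $(e_i)$ is the canonical basis. A \emph{similarity} of $\R^p$ is a matrix $g=\mu R$ with $\mu\ge0$ and $R$ orthogonal, and $\mu$ is its \emph{gain}. A property is \emph{generic} if it holds outside a proper algebraic subset. A polynomial divides a vector of polynomials if it divides each entry.

\section{Problem statement and preliminaries}

\subsection{Observability}

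We consider the state-affine system
\begin{equation}\label{syst}
\dot x=A(u)x+b(u),\qquad y=C(u)x,
\end{equation}
with $x\in\R^n$, $y\in\R^m$, $u\in\R^p$ and $b$ continuous. We write $A_0=A(0)$ and $C_0=C(0)$. As in \cite{SBSB}, the following is assumed throughout.

\begin{assumption}\label{ass}
The maps $A$ and $C$ are polynomial, and the pair $(C_0,A_0)$ is observable.
\end{assumption}

Let $u$ be a bounded measurable input on $[0,\dt]$. A solution of $\dot x=A(u)x$ is \emph{invisible} if $C(u)x=0$ almost everywhere. The input is \emph{observable} if zero is the only invisible solution. Equivalently, the Gramian $\Gram_u$ is positive-definite, where
\[
x(\dt)'\,\Gram_u\,x(\dt)=\int_0^\dt|C(u(t))x(t)|^2\,\dd t
\]
for all solutions of $\dot x=A(u)x$. The term $b$ plays no role in this notion.

For $u\in\R^p$, the Kalman matrix $\Obs(u)$ is obtained by stacking the blocks $C(u)A(u)^j$, $0\le j<n$. If an input is equal to $u$ on an interval, then an invisible solution lies in $\ker\Obs(u)$ on the closure of this interval. Let $r_N$ be the rank of the first $N$ blocks of $\Obs(0)$. The \emph{observability index} $\nu$ is the least $N$ such that $r_N=n$. Recall that $1\le r_1<r_2<\dots<r_\nu$.

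\subsection{Control templates}

An input $v$ on $[0,\dt]$ is a \emph{$\lmax$-template} if $gv$ is observable for every similarity $g$ of gain at most $\lmax$. By compactness, the Gramians $\Gram_{gv}$ then have a common positive lower bound. It is a \emph{control template} if this holds for every $\lmax$, which is \cite[Definition 3.1]{SBSB}. A family $(v_\dt)_{\dt\in(0,T]}$ of inputs on $[0,\dt]$ is a \emph{sampling family} if $v_\dt$ is continuous at $0$, $v_\dt(0)=e_1$, and $|v_\dt(t)-e_1|\le\kappa(\dt)$ for all $t$, where $\kappa$ is a class $\mathcal K$ function.

\begin{definition}
A sampling family is a \emph{control template family} if each $v_\dt$ is a control template. It is a \emph{semi-global template family} if, for each $\lmax$, the input $v_\dt$ is a $\lmax$-template for all small enough $\dt$.
\end{definition}

The first notion is that of \cite{SBSB}. The second is the one that output feedback stabilization uses. Indeed, in \cite[Definition 4]{ABGSS} and in the proof of \cite[Theorem 3.4]{SBSB}, the range of gains is fixed by the compact set of initial conditions, and $\dt$ is chosen small afterwards.

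An input \emph{has $N$ steps} if its domain can be split into $N$ intervals of positive length on each of which it is constant. The values need not be distinct.

\smallskip
\textit{Problem statement.}
Let $\sigma$ be the least $N$ for which \eqref{syst} has a semi-global template family made of inputs with $N$ steps. Let $\sigma_\infty\ge\sigma$ be the same number for control template families. Determine these numbers in the worst case and in the generic case, and construct families that attain them.

\section{Main results}

All our templates come from one formula. Let $(q_k)_{k\ge1}=(1,2,3,5,7,\dots)$ be the number $1$ followed by the primes. For $N\ge1$ and $\dt>0$, set $\delta=\dt^{1/N}$ and
\begin{equation}\label{E:stair}
v^N_\dt(t)=q_k^{\,\delta}\,e_1,\qquad t\in\Big[\frac{(k-1)\dt}{N},\frac{k\dt}{N}\Big),\quad 1\le k\le N,
\end{equation}
the last step being closed. This is a sampling family, with $\kappa(\dt)=q_{N+1}^{\,\delta}-1$. It does not depend on the system. In closed loop, it only modulates the amplitude of the sampled feedback.

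\begin{theorem}\label{th:p+1}
Under Assumption~\ref{ass}, the input $v^{p+1}_\dt$ is a control template for all but finitely many $\dt>0$. In particular, $\sigma_\infty\le p+1$.
\end{theorem}

\begin{theorem}\label{th:worst}
Fix $p\ge1$, integers $a,c\ge0$ and an observable pair $(C_0,A_0)$ of index $\nu$. Set $D=c+(\nu-1)a$. Among the polynomial systems \eqref{syst} that have this pair at $u=0$ and satisfy $\deg A\le a$ and $\deg C\le c$,
\[
\max\sigma=N:=1+\min\{p,D\}.
\]
Moreover, $(v^N_\dt)$ is a semi-global template family for each of these systems. If $p\le D$, then also $\max\sigma_\infty=p+1$.
\end{theorem}

We now turn to bilinear systems, for which
\begin{equation}\label{E:bil}
A(u)=A_0+B(u),\qquad C(u)=C_0,
\end{equation}
with $B:\R^p\to\R^{n\times n}$ linear. The pair $(C_0,A_0)$ is fixed, and genericity refers to $B$. For $1\le N\le\nu$, set
\[
\alpha_N=r_N+(N-1)(n-1)-\binom N2,\qquad \beta_N=\sum_{k=1}^N(n-k).
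\]
Then $\beta_N-\alpha_N=n-1-r_N$ and $\alpha_{N+1}-\beta_N=r_{N+1}-N$. Hence $\alpha_N\le\beta_N<\alpha_{N+1}$ for $N<\nu$.

\begin{theorem}\label{th:generic}
Let $(C_0,A_0)$ be observable, let $1\le N<\nu$, and consider the systems \eqref{E:bil}.
\begin{enumerate}[(i)]
\item If $p<\alpha_N$, then for generic $B$, $(v^N_\dt)$ is a semi-global template family, so that $\sigma\le N$. If moreover $N=2$, then for generic $B$, $v^2_\dt$ is a control template for all but finitely many $\dt$.
\item If $p\ge\alpha_N$, then $\sigma>N$ for all $B$ in a nonempty open set.
\item If $p\ge\beta_N$, then $\sigma>N$ for generic $B$.
\end{enumerate}
\end{theorem}

Let $N^*$ be the least $N$ such that $N=\nu$ or $p<\alpha_N$. Theorem~\ref{th:worst} gives $\sigma\le\nu$, and the thresholds interlace. Therefore
\[
\sigma\in\{N^*-1,\,N^*\}\ \text{ for generic }B,\qquad \sigma=N^*\ \text{ on a nonempty open set.}
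\]
If $N^*=1$ or $p\ge\beta_{N^*-1}$, then $\sigma=N^*$ generically. Section~\ref{sec:both} shows that in general both values can occur on open sets. With a single output, $\nu=n$ and $\alpha_N=1+(N-1)n-\binom N2$, so the thresholds are $1$, $n$, $2n-2$, $3n-5$, and so on.

\begin{remark}\label{rem:open}
We do not determine the worst case of $\sigma_\infty$ when $p>D$. For single-output bilinear systems with $p\ge n$, it lies between $n$ and $1+\min\{p,\binom n2\}$, by Theorems~\ref{th:p+1} and~\ref{th:worst} and Remark~\ref{rem:d+1}. Section~\ref{sec:gap} shows that the bound $D+1$ fails in general for unbounded gains.
\end{remark}

The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Construction of template families}\label{sec:upper}

For any similarity $g$, the input $gv^N_\dt$ takes the values $q_k^{\,\delta}w$, where $w=ge_1$. Hence only the restrictions of the system to lines through the origin are involved. Each of these lines contains the observable input $0$.

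\subsection{Arbitrary gains}

\begin{proof}[Proof of Theorem~\ref{th:p+1}]
Let $h$ be an $n\times n$ minor of $\Obs(u)$ with $h(0)\neq0$. If $gv^{p+1}_\dt$ is not observable, then $h(q_k^{\,\delta}w)=0$ for $1\le k\le p+1$. Consider the algebraic set
\[
Z=\big\{(w,s)\in\CC^p\times\CC^p:\ h(w)=h(s_1w)=\dots=h(s_pw)=0\big\}.
\]
The projection $(w,s)\mapsto w$ sends $Z$ into $\{h=0\}$, which has dimension at most $p-1$. Its fibres are finite, because the polynomial $t\mapsto h(tw)$ does not vanish at $t=0$. Thus $\dim Z\le p-1$, and there is a nonzero polynomial $Q(s)=\sum_\xi Q_\xi s^\xi$ that vanishes on the image of $Z$ under $(w,s)\mapsto s$.

It follows that $v^{p+1}_\dt$ is a control template unless
\[
0=Q\big(q_2^{\,\delta},\dots,q_{p+1}^{\,\delta}\big)=\sum_\xi Q_\xi\,\big(q_2^{\xi_1}\cdots q_{p+1}^{\xi_p}\big)^{\delta}.
\]
The integers in parentheses are distinct, by unique factorization. The right-hand side is therefore a nontrivial linear combination of real exponentials in $\delta$, and it has finitely many real zeros. Taking $T$ below the exceptional periods gives a control template family.
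\end{proof}

\begin{remark}\label{rem:d+1}
This proof also allows the choice $\delta=\dt$, for which $\kappa(\dt)=O(\dt)$. If no exceptional period is wanted, one can use any $1+\deg h$ distinct multiples of $e_1$, since $t\mapsto h(tw)$ has at most $\deg h$ roots.
\end{remark}

\subsection{Bounded gains}

The previous argument treats the steps separately. When the gain is bounded and the period is short, the state hardly moves, so an invisible solution must be almost the same vector on all steps. This leads to the following criterion, which is where the choice $\delta=\dt^{1/N}$ is used.

\begin{proposition}\label{prop:crit}
Assume that there is no $(w,x)\in\R^p\times(\R^n\setminus\{0\})$ such that $(s-1)^N$ divides $\Obs(sw)x$. Then for each $\lmax$ there are $T,\gamma>0$ such that
\[
\Gram_{gv^N_\dt}\ge\gamma\,\dt^{2n+1-2/N}\Id
\]
for all $\dt\le T$ and all similarities $g$ of gain at most $\lmax$. In particular, $(v_\dt^N)$ is a semi-global template family.
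\end{proposition}

\begin{proof}
Below, $\dt\le1$ is small, and the constants $\gamma_i>0$ depend only on the system, $N$ and $\lmax$. Let $w=ge_1$, $P(s)=\Obs(sw)$ and $s_k=q_k^{\,\delta}$.

The divided differences $P[s_1,\dots,s_k]$ are polynomial in $w$ and in the nodes. When all nodes equal $1$, they reduce to $P^{(k-1)}(1)/(k-1)!$. By assumption, these matrices, for $1\le k\le N$, have no common nonzero null vector. By compactness of $\{|w|\le\lmax\}$, we get for small $\dt$
\[
\max_{k\le N}|P[s_1,\dots,s_k]x|\ge\gamma_1|x|,\qquad x\in\R^n.
\]
On the other hand, $P[s_1,\dots,s_k]=\sum_{i\le k}P(s_i)/\prod_{j\le k,\,j\ne i}(s_i-s_j)$, and $|s_i-s_j|\ge\delta|\log q_i-\log q_j|$. Hence
\[
\max_{k\le N}|P(s_k)x|\ge\gamma_2\,\delta^{N-1}|x|.
\]

Let $x(\cdot)$ solve $\dot x=A(gv^N_\dt)x$. Then $|x(t)-x(\dt)|\le\gamma_3\dt|x(\dt)|$ on $[0,\dt]$, and $\dt=\delta^N$ is negligible compared to $\delta^{N-1}$. So there is a step $k$, starting at some time $t_*$, such that
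\begin{equation}\label{E:goodstep}
|P(s_k)x(t_*)|\ge\tfrac12\gamma_2\,\delta^{N-1}|x(\dt)|.
\end{equation}
Set $\tau=\dt/N$ and $\eta(\theta)=C(s_kw)x(t_*+\tau\theta)$ for $\theta\in[0,1]$. By the Cayley--Hamilton theorem, the entries of $\eta$ solve a monic linear differential equation of order $n$, whose constant coefficients lie in a fixed compact set. The integral of $|\eta|^2$ is a positive-definite quadratic form in the initial data, and it depends continuously on these coefficients. Therefore
\[
\int_0^1|\eta|^2\,\dd\theta\ge\gamma_4\sum_{j<n}|\eta^{(j)}(0)|^2\ge\gamma_4\,\tau^{2n-2}|P(s_k)x(t_*)|^2.
\]
Multiplying by $\tau$ and using \eqref{E:goodstep} gives $\Gram_{gv^N_\dt}\ge\gamma\dt^{2n-1}\delta^{2N-2}\Id$, which is the claim.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:worst}]
The first $\nu$ blocks of $\Obs(sw)x$ have degree at most $D$ in $s$. If they are divisible by $(s-1)^{D+1}$, they vanish identically. Evaluating them at $s=0$ then gives $x=0$. Thus Proposition~\ref{prop:crit} applies with $N=D+1$. The bound $p+1$ is Theorem~\ref{th:p+1}.
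\end{proof}

\subsection{Generic bilinear systems}

We need the codimension of the set of systems that fail the criterion of Proposition~\ref{prop:crit}. The difficulty is that the conditions could be dependent on some component of this set. The following result rules this out. A square matrix is \emph{cyclic} if all its eigenspaces have dimension one.

\begin{theorem}[Moreau \cite{Mor}]\label{th:moreau}
Let $E\in\CC^{k\times k}$ be cyclic. Let $\mathcal A$ be the affine space, of dimension $\binom{k+1}2$, of the polynomials in $(t,s)$ of degree at most $k$ that are equal to $\det(\Id+tE)$ at $s=0$. Then all the fibres of the map
\[
\CC^{k\times k}\to\mathcal A,\qquad Y\mapsto\det(\Id+tE+sY),
\]
have codimension $\binom{k+1}2$.
\end{theorem}

This is the flatness statement of \cite[Theorem 1.2]{Mor} for the Lie algebra $\mathfrak{gl}_k$, whose regular elements are the cyclic matrices. We take as basic invariants the coefficients of the characteristic polynomial. Up to constant factors, their shifts in the direction $E$ are the coefficients of the monomials $t^is^j$, $j\ge1$, in $\det(\Id+tE+sY)$. The case of distinct eigenvalues is due to Ovsienko \cite{Ovs}.

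\begin{lemma}\label{lem:codim}
Let $1\le N<\nu$, and let $\pi\in\CC[s]$ have degree $N$, with $\pi(0)\ne0$. Let $\mathcal Y_\pi$ be the set of matrices $X\in\CC^{n\times n}$ for which there is $x\in\CC^n\setminus\{0\}$ such that
\begin{equation}\label{E:div}
\pi(s)\ \text{ divides }\ C_0(A_0+sX)^jx,\qquad 0\le j<n.
\end{equation}
Then $\mathcal Y_\pi$ is an algebraic set of codimension at least $\alpha_N$, and $0\notin\mathcal Y_\pi$.
\end{lemma}

For $N=1$, this is the known codimension of the variety of unobservable matrices (see \cite{OS}).

\begin{proof}
The set $\mathcal Y_\pi$ is the projection of an algebraic subset of $\CC^{n\times n}\times\mathbb P^{n-1}$, so it is algebraic. It does not contain $0$, since $(C_0,A_0)$ is observable. For $j<N$, the polynomial in \eqref{E:div} has degree less than $N$, so it vanishes identically. Hence $C_0A_0^jx=0$ for $j<N$, and $x$ ranges over a projective space of dimension $n-1-r_N=\beta_N-\alpha_N$. It is therefore enough to fix $x\ne0$ and to show that the matrices $X$ satisfying \eqref{E:div} form a set of codimension at least $\beta_N$.

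\smallskip
{\sc Step~1}: {\it Reduction to one output.}
By the Cayley--Hamilton theorem over $\CC[s]$, \eqref{E:div} extends to all $j\ge0$. Let $\ell$ be a nonzero row of $C_0$. By Heymann's lemma \cite{Hey}, there is a matrix $L$ such that $(\ell,\tilde A)$ is observable, where $\tilde A=A_0+LC_0$. An induction on $j$ using \eqref{E:div} shows that $(\tilde A+sX)^jx\equiv(A_0+sX)^jx$ modulo $\pi$. So $\pi$ divides $\ell(\tilde A+sX)^jx$ for all $j$. The adjugate of $\lambda\Id-\tilde A-sX$ is a polynomial in $\tilde A+sX$ with coefficients in $\CC[\lambda,s]$. Hence $\pi$ divides
\[
F(\lambda,s)=\ell\,\adj(\lambda\Id-\tilde A-sX)\,x.
\]
Moreover, $F(\cdot,0)$ does not depend on $X$. It is not the zero polynomial, because $(\ell,\tilde A)$ is observable and $x\neq 0$.

\smallskip
{\sc Step~2}: {\it A determinant of size $n-1$.}
Let $J$ be an $n\times(n-1)$ matrix with image $\ker\ell$, and let $U$ be an $(n-1)\times n$ matrix with kernel $\CC x$. Up to a nonzero constant factor, $\ell\adj(M)x=\det(UMJ)$ for all $M\in\CC^{n\times n}$. Indeed, after independent changes of basis in the source and in the target of $M$, we have $\ell=e_n'$ and $x=e_n$, and both sides are the leading principal minor of size $n-1$.

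Choose $\lambda_0$ with $F(\lambda_0,0)\ne0$. Then $G=U(\lambda_0\Id-\tilde A)J$ is invertible. Set
\[
E=G^{-1}UJ,\qquad Y=-G^{-1}UXJ.
\]
Then $\det(\Id+tE+sY)=F(\lambda_0+t,s)/F(\lambda_0,0)$. The matrix $E$ does not depend on $X$, and the linear map $X\mapsto Y$ is onto.

The matrix $E$ is cyclic. Indeed, its kernel is $\ker UJ$, and its other eigenspaces are of the form
\[
\ker(\Id+tE)=\ker U\big((\lambda_0+t)\Id-\tilde A\big)J.
\]
The matrix $J$ is injective, and so is $(\lambda\Id-\tilde A)J$ for every $\lambda$, by the Hautus test. As $\ker U$ is a line, all these spaces have dimension at most one.

\smallskip
{\sc Step~3}: {\it Dimension count.}
We apply Theorem~\ref{th:moreau} with $k=n-1$. An element of $\mathcal A$ divisible by $\pi$ has the form $\pi(s)\Theta(t,s)$ with $\deg\Theta\le n-1-N$. Since $\pi(0)\ne0$, the polynomial $\Theta(t,0)$ is prescribed. These elements thus form an affine subspace, possibly empty, of dimension at most $\binom{n-N}2$. The corresponding matrices $Y$, and hence the matrices $X$, form a set of codimension at least $\binom n2-\binom{n-N}2=\beta_N$.
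\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}(i)]
We let $B$ and $w$ be complex. For $w\ne0$, the linear map $B\mapsto B(w)$ is onto. By Lemma~\ref{lem:codim}, the pairs $(B,w)$ with $B(w)\in\mathcal Y_\pi$ form a set of dimension at most $pn^2+p-\alpha_N<pn^2$. Take $\pi=(s-1)^N$. Outside a proper algebraic subset, whose real points form a proper real algebraic subset, $B$ admits no such $w$. Proposition~\ref{prop:crit} then applies.

Now let $N=2$, and set $\pi_\zeta=(s-1)(s-\zeta)$ for $\zeta\in\CC\setminus\{0\}$. The triples $(B,w,\zeta)$ with $B(w)\in\mathcal Y_{\pi_\zeta}$ form a constructible set of dimension at most $pn^2$. Its fibre over a generic $B$ is therefore finite. If $gv^2_\dt$ has a nonzero invisible solution, then the value $x$ of this solution at the switching time satisfies $\Obs(w)x=\Obs(2^\delta w)x=0$. Hence $B(w)\in\mathcal Y_{\pi_\zeta}$ with $\zeta=2^\delta$. For generic $B$, this happens for finitely many $\dt$ only.
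\end{proof}

\section{Optimality}\label{sec:lower}

The lower bounds come from solutions that remain invisible by moving up a chain of subspaces. This mechanism does not depend on the durations of the steps.

\begin{lemma}\label{lem:flag}
Assume that there are $\lmax,\varepsilon>0$ with the following property. For all $v_1=e_1,v_2,\dots,v_N\in\R^p$ within distance $\varepsilon$ of $e_1$, there are a similarity $g$ of gain at most $\lmax$ and nonzero subspaces $V_1\subset\dots\subset V_N$ of $\R^n$ such that
\[
A(gv_k)V_k\subset V_k\subset\ker C(gv_k),\qquad 1\le k\le N.
\]
Then $\sigma>N$.
\end{lemma}

\begin{proof}
Consider a sampling family with $N$ steps. For small $\dt$, the successive values $v_k$ of $v_\dt$ are as in the statement. Under the input $gv_\dt$, a solution that starts in $V_1\setminus\{0\}$ stays in $V_k$ during step $k$. It is invisible, so $v_\dt$ is not a $\lmax$-template.
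\end{proof}

We also use the following fact. If $x\ne0$ and $C_0A_0^jx=0$ for $j<N$, then
\begin{equation}\label{E:krylov}
x,\ A_0x,\ \dots,\ A_0^Nx\quad\text{are linearly independent.}
\end{equation}
Otherwise, the first $N$ of these vectors would span a nonzero $A_0$-invariant subspace of $\ker C_0$.

\subsection{The worst case}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:worst}]
Let $M=\min\{p,D\}$. We construct a system with $\sigma>M$, and may assume that $M\ge1$.

Choose $x\ne0$ with $C_0A_0^jx=0$ for $j<\nu-1$. By \eqref{E:krylov}, the vectors $f_j=A_0^{j-1}x$, $1\le j\le\nu$, are independent. Set $W_j=\Span(f_1,\dots,f_j)\subset\ker C_0$ for $j<\nu$, and $W_\nu=\R^n$. Split $\{1,\dots,M\}$ into consecutive blocks $I_1,\dots,I_\nu$, possibly empty. Since $M\le D$, we can arrange that $I_\nu$ has at most $c$ elements and the other blocks at most $a$. Set
\[
\phi_j(u)=\prod_{k\in I_j}(1-u_k).
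\]
Let $\Lambda(u)$ be the matrix that multiplies $f_j$ by $\phi_j(u)$ for $j<\nu$, and is the identity on a fixed complement of the span of these vectors. Define
\[
A(u)=A_0\Lambda(u),\qquad C(u)=\phi_\nu(u)C_0.
\]
This system has the required degrees and the required pair at $u=0$.

Suppose that $k\in I_j$ and $u_k=1$. If $j<\nu$, then $A(u)f_j=0$, and $A(u)f_i\in\R f_{i+1}$ for $i<j$. If $j=\nu$, then $C(u)=0$. In both cases, $A(u)W_j\subset W_j\subset\ker C(u)$. By Lemma~\ref{lem:flag}, it remains to solve
\begin{equation}\label{E:place}
(gv_k)_k=1,\qquad 1\le k\le M,
\end{equation}
with a similarity $g$ of bounded gain, for all $v_1,\dots,v_M$ close to $e_1$. When all the $v_k$ equal $e_1$, any $g$ with $ge_1=(1,\dots,1)$ is a solution. The map $g\mapsto ge_1$ is a submersion from the group of invertible similarities to $\R^p$, and $M\le p$. Thus the implicit function theorem solves \eqref{E:place}, with gain at most $\sqrt p+1$.

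The claim on $\sigma_\infty$ for $p\le D$ follows from $\sigma\le\sigma_\infty\le p+1$.
\end{proof}

\subsection{Open sets of bilinear systems}

\begin{proof}[Proof of Theorem~\ref{th:generic}(ii) and (iii)]
We define an open condition on $B$, show that it implies $\sigma>N$, and then verify it.

\smallskip
{\sc Step~0}: {\it Preliminaries.}
Let $K=\{x\in\R^n: C_0A_0^jx=0\text{ for }j<N\}$. Since $r_{N+1}>r_N$, there is $x_0\in K$ with $C_0A_0^Nx_0\ne0$. Let $K_0$ be a complement of $\R x_0$ in $K$, so that $\dim K_0=\beta_N-\alpha_N$. For $z\in K_0$, set
\[
f_k(z)=A_0^{k-1}(x_0+z),\qquad 1\le k\le N+1.
\]
By \eqref{E:krylov}, we can add fixed vectors $f_{N+2},\dots,f_n$ to obtain a basis of $\R^n$ for all $z$ in a neighborhood of $0$. From now on, $z$ lies in this neighborhood. Let $W_k(z)$ be the span of the first $k$ basis vectors. Then $W_N(z)\subset\ker C_0$.

For a matrix $X$, let $X_{ik}(z)$ denote its entries in this basis. Consider the index sets
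\[
\mathcal I=\{(i,k): k\le N,\ i>k\},\qquad \mathcal H=\{(i,k): k<N,\ i>k+1\},
\]
which have $\beta_N$ and $\beta_N-(n-1)=\alpha_N-r_N$ elements. Define
\[
\Pi_zX=\big(X_{ik}(z)\big)_{(i,k)\in\mathcal I},\qquad \Psi(z,w)=\Pi_zA(w).
\]
Let $H_z(w)$ consist of the components of $\Psi(z,w)$ indexed by $\mathcal H$. Since $A_0f_k=f_{k+1}$ for $k\le N$, the matrix $A_0$ does not contribute to them, and $H_z$ is linear in $w$.

We say that $B$ is \emph{transverse} if $\Psi$ has a zero $(z_0,w_0)$ at which both $\dd\Psi$ and $H_{z_0}$ are onto. By the implicit function theorem, this is an open condition on $B$.

\smallskip
{\sc Step~1}: {\it If $p\ge\alpha_N$ and $B$ is transverse, then $\sigma>N$.}
We have $w_0\ne0$, because the $(2,1)$ component of $\Psi(z,0)$ is $1$. For $z$ near $z_0$, the spaces $P_z=\ker H_z$ depend smoothly on $z$ and have dimension $p-\alpha_N+r_N\ge N$. Near $(z_0,w_0)$, the set $\mathcal P=\{(z,w):w\in P_z\}$ is a manifold. By the Gram--Schmidt process, there is a smooth family of similarities $g=g(z,w)$ on it such that
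\[
ge_1=w,\qquad ge_2,\dots,ge_N\in P_z.
\]

Let $v_1=e_1,v_2,\dots,v_N$ be close to $e_1$. After an orthogonal transformation that fixes $e_1$, we may assume that they lie in $\Span(e_1,\dots,e_N)$. Then $gv_k\in P_z$, which means that
\begin{equation}\label{E:hess}
A(gv_k)f_j(z)\in W_{j+1}(z),\qquad j<N,\quad k\le N.
\end{equation}
Consider the following equations in the unknown $(z,w)\in\mathcal P$:
\begin{equation}\label{E:rest}
A(gv_k)_{k+1,k}(z)=0\quad(k<N),\qquad A(gv_N)_{iN}(z)=0\quad(i>N).
\end{equation}
When all the $v_k$ equal $e_1$, the left-hand sides are the components of $\Psi$ indexed by $\mathcal I\setminus\mathcal H$. The manifold $\mathcal P$ is the zero set of the other components, and $\dd\Psi$ is onto at $(z_0,w_0)$. So the left-hand sides define a submersion on $\mathcal P$ at this point. Hence \eqref{E:rest} has a solution with $|w|\le2|w_0|$ whenever the $v_k$ are close enough to $e_1$.

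By \eqref{E:hess} and \eqref{E:rest}, $A(gv_k)f_k(z)\in W_k(z)$ for all $k\le N$. Using \eqref{E:hess} for $j<k$, we conclude that $A(gv_k)$ preserves $W_k(z)$. Lemma~\ref{lem:flag} gives $\sigma>N$.

\smallskip
{\sc Step~2}: {\it Proof of (iii).}
If $p\ge\beta_N$, then for generic $B$ the linear map $w\mapsto\Pi_0B(w)$ is onto. In that case $\Psi(0,\cdot)$ has a zero and is a submersion, and $H_0$ is onto. So $B$ is transverse.

\smallskip
{\sc Step~3}: {\it Proof of (ii).}
It suffices to find one transverse $B$. Let $X$ be the projection that sends $x_0=f_1(0)$ to $0$ and fixes the other vectors of the basis at $z=0$. Set $B(e_1)=X-A_0$. Then $\Psi(0,e_1)=\Pi_0X=0$.

We claim that $\dd\Psi(0,e_1)$ is injective on $K_0\times\R e_1$. The components $(i,1)$ of $\Psi(z,w)$ are the coordinates of $A(w)(x_0+z)$ along $f_i(z)$, for $i\ge2$. Since $Xx_0=0$, their derivatives at $(0,e_1)$ in the direction $(\xi,te_1)$ are the coordinates of
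\[
X\xi+t(X-A_0)x_0\equiv\xi-tA_0x_0\pmod{\R x_0}.
\]
Suppose that this class is zero. Applying $C_0A_0^{N-1}$, which vanishes on $K$, gives $tC_0A_0^Nx_0=0$. So $t=0$, and then $\xi\in K_0\cap\R x_0=\{0\}$. This proves the claim.

The image of $K_0\times\R e_1$ therefore has codimension $\alpha_N-1$ in $\R^{\mathcal I}$. The $p-1$ vectors $\Pi_0B(e_i)$, $i\ge2$, can be chosen freely, and $p-1\ge\alpha_N-1\ge\alpha_N-r_N$. A generic choice makes both $\dd\Psi(0,e_1)$ and $H_0$ onto.
\end{proof}

\section{Examples}

\subsection{A system with three states and two inputs}

The example simulated in \cite[Section 6]{SBSB} is bilinear and observable at the target, with
\[
C_0=\begin{bmatrix}1&-0.5&0.5\end{bmatrix},\qquad B(u)=e_1\begin{bmatrix}-u_1&u_2&0\end{bmatrix}.
\]
Its unobservable constant inputs form two lines, so $\sigma\ge2$. The template used in \cite{SBSB} has four steps. In fact, any input with two steps $e_1$ and $\zeta e_1$, where $\zeta\ne1$, is a control template.

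To see this, let $x$ be the value of an invisible solution at the switching time. Then $\Obs(sw)x=0$ for $s=1$ and $s=\zeta$. The first two blocks give $C_0x=C_0A_0x=C_0B(w)x=0$. As $C_0e_1\ne0$, it follows that $B(w)x=0$. The third block is then $C_0(A_0+sB(w))A_0x$, which is affine in $s$ and has two roots. Hence $C_0A_0^2x=0$, and $x=0$. Thus $\sigma=\sigma_\infty=2$.

\subsection{Both generic values can occur}\label{sec:both}

Let $n=4$ and $m=p=1$, so that $N^*=2$. Take $A_0$ close to left multiplication by the quaternion $\mathbf i$, with $(C_0,A_0)$ observable. By Theorem~\ref{th:generic}(ii), $\sigma=2$ on a nonempty open set of $B$.

Now take $B(1)$ close to left multiplication by $\mathbf j$. Nonzero quaternions are invertible, so by compactness every nontrivial real combination of $\Id$, $A_0$ and $B(1)$ is invertible. Hence no $A(u)$ has a real eigenvalue. If a constant input $u$ is not observable, then $A(u)$ must therefore preserve a plane of $\ker C_0$. The matrices that preserve such a plane form a semialgebraic set of dimension at most $2+12=14$. As $u\ne0$, this confines $B(1)$ to a set of dimension at most $15$. So $\sigma=1$ on another nonempty open set.

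\subsection{Unbounded gains may require more steps}\label{sec:gap}

\begin{proposition}
For every $N\ge1$, there is a bilinear system satisfying Assumption~\ref{ass} with $\sigma\le3$ and $\sigma_\infty>N$.
\end{proposition}

\begin{proof}
Let $(C_0,A_0)$ be the direct sum of $N$ chains of three integrators and one chain of two integrators, each measured at its end. Let $p=n^2+N$, and let $B(u)$ be the matrix formed by the first $n^2$ coordinates of $u$. Since $\nu=3$, Theorem~\ref{th:worst} gives $\sigma\le3$.

We first show that, for any scalar input $s(\cdot)$ with $N$ steps and nonzero values, there is a matrix $X$ such that $\dot x=(A_0+s(t)X)x$ has a nonzero solution with $C_0x=0$. After merging equal consecutive steps, we have $L\le N$ steps, with values $s_k$ and durations $\tau_k$. Let $\ell_k^\pm$ be the affine function equal to $1$ at $s_k$ and to $0$ at $s_{k\pm1}$, with $\ell_1^-=\ell_L^+=1$. Set $\chi_k=\ell_k^-(s)h_{k-1}+\ell_k^+(s)h_k$. Consider the bilinear system with input $s$, outputs $y_0,\dots,y_L$ and dynamics
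\begin{align*}
\dot h_k&=\chi_k/\tau_k-\chi_{k+1}/\tau_{k+1}&&(0\le k\le L),\\
\dot z_k&=\big(\ell_k^-(s)h_{k-1}-\ell_k^+(s)h_k\big)/\tau_k&&(1\le k\le L),\\
\dot y_0&=(s-s_1)h_0,\qquad \dot y_k=(s-s_k)z_k&&(1\le k\le L),
\end{align*}
where the terms in $\chi_0$ and $\chi_{L+1}$ are omitted.

Take for $h_0,\dots,h_L$ the piecewise affine hat functions of the partition into steps. Then $\chi_k$ is the indicator function of step $k$. The function $z_k=h_{k-1}h_k$ is supported in step $k$, and $h_0$ is supported in step $1$. Together with $y=0$, these functions form a nonzero solution for the input $s(\cdot)$.

At $s=0$, the first derivatives of the outputs give $h_0,z_1,\dots,z_L$. Since $\ell_k^+(0)\ne0$, the second derivatives then give $h_1,\dots,h_L$. So the pair at $s=0$ is observable, with $L$ indices equal to three and one equal to two. By Brunovsk\'y's theorem \cite{Bru}, an output injection and changes of state and output coordinates turn it into a direct summand of $(C_0,A_0)$. These operations preserve solutions with zero output. Extending the input matrix by zero gives $X$, and $X\ne0$ because $(C_0,A_0)$ is observable.

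Now consider a sampling family with $N$ steps. For small $\dt$, the scalar input $s(t)=e_1'v_\dt(t)$ is positive. Let $X$ be the matrix just constructed. After an orthogonal transformation that fixes $e_1$, the values of $v_\dt$ lie in $\Span(e_1,\dots,e_N)$. Since $\dim\ker B=N$, there is a similarity $g$ with $ge_1=(X,0)$ and $ge_2,\dots,ge_N\in\ker B$. Then $B(gv_\dt(t))=s(t)X$, so $gv_\dt$ is not observable.
\end{proof}

\end{document}
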